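\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\B}{\mathcal{B}}
\numberwithin{equation}{section}

\begin{document}

\title{A Fast Algorithm for Holonomic Kernels and\\
Degenerate Fourier Integral Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast algorithms for oscillatory operators usually rest on the smoothness
of a phase function or on the special form of a kernel. This paper shows
that an algebraic condition is enough. A kernel is holonomic if it solves
a maximally overdetermined system of linear differential or difference
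equations with polynomial coefficients. Let $F(j,k)$, $j,k\in\Z^d$, be a
holonomic sequence of polynomial growth, or the Fourier--Galerkin matrix
of a compactly supported holonomic distribution. We prove that the section
$|j|_\infty,|k|_\infty\le N$ of $F$ can be applied with entrywise error
$\eps$ in $O(N^d\log^d(N/\eps))$ exact arithmetic operations. Given the
equations and access to the entries, the setup takes near-linear expected
time. The bounds involve the degree of the equations but not their
coefficients.

It follows that Fourier integral operators with semialgebraic data of
bounded complexity, and amplitude in $L^\gamma$ for some $\gamma>1$, can
be applied in Galerkin form at the same cost, whatever their frequency,
caustics or singularities. Here a randomized near-linear setup needs only
the formula for the operator. For arbitrary smooth data, with frequency and
inverse accuracy polynomial in $N$, the total cost is $O(N^{d+\eta})$ for
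every $\eta>0$.
\end{abstract}

\section{Introduction}

This paper gives a general criterion for a matrix to have a fast
transform. Let $N\ge2$ be an integer, put $\Omega=\{-N,\dots,N\}$, and
consider the sums
\begin{equation}\label{eq:sum}
 u(j)=\sum_{k\in\Omega^d}F(j,k)f(k),\qquad j\in\Omega^d .
\end{equation}
Direct summation costs order $N^{2d}$ operations. Cand\`es, Demanet and
Ying \cite{CDY} obtained near-linear cost for Fourier integral operators
(FIOs) whose phase is analytic in polar coordinates, and ended by asking
for wide classes of problems within reach of such methods. Their butterfly
algorithm needs the kernel to have low rank on every pair of boxes of
complementary sizes. This can fail when the kernel is singular, and
singular geometries have mostly been treated one at a time.

Our criterion concerns the equations that the kernel satisfies. We consider
distributions on $\R^n$ (the \emph{continuous case}) and sequences on
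$\Z^n$ (the \emph{discrete case}). Let $X_i$ be multiplication by $x_i$.
Let $Y_i$ be $(2\pi\ii)^{-1}\p_i$ in the continuous case, and the shift
$x_i\mapsto x_i+1$ in the discrete case. For a complex polynomial $P$ in
$2n$ variables, the operator $P(X,Y)$ is formed with the $X_i$ on the left.

\begin{definition}\label{def}
$F$ is \emph{holonomic of degree $D\ge1$} if, for every set $J$ of $n+1$
of the $2n$ variables, there is a nonzero polynomial $P_J$ of degree at
most $D$, involving only those variables, with $P_J(X,Y)F=0$. We call the
$P_J$ the \emph{equations} of $F$.
\end{definition}

In Bernstein's sense \cite{Bern}, $F$ is holonomic when the
$X^\alpha Y^\beta F$ with $|\alpha|+|\beta|\le D$ span a space of dimension
$O(D^n)$. Since $n+1$ variables have order $D^{n+1}$ monomials, every such
$F$ satisfies Definition \ref{def} for some $D$; see \cite{Zeil}.

Throughout, $0<\eps\le1/2$, $\Lambda=\log(N/\eps)$ and
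$e(t)=e^{2\pi\ii t}$. We count operations in exact real arithmetic.
Comparisons, elementary functions, real roots of polynomials of bounded
degree and uniform random numbers have unit cost.

\begin{theorem}\label{thm:main}
Let $F$ be holonomic of degree $D$, with $|F(x)|\le(N+|x|)^\kappa$ for some
$\kappa\ge0$. In the continuous case, assume also that $\hat F$ is
supported in $[-W,W]^n$. If $n=2d$, then after a setup which does not
depend on $f$, all the sums \eqref{eq:sum} can be computed to within
$\eps\|f\|_1$ in
\[
 O(D^CN^d\Lambda^d)
\]
operations. More generally, if $n=d_0+\dots+d_m$, the sums
\begin{equation}\label{eq:multi}
 u(j_0)=\sum_{j_1,\dots,j_m}F(j_0,\dots,j_m)f_1(j_1)\cdots f_m(j_m),
 \qquad j_i\in\Omega^{d_i},
\end{equation}
can be computed to within $\eps\prod\|f_i\|_1$ in
$O(D^C(N\Lambda)^{n/2}+\sum_iN^{d_i}\log N)$ operations. If evaluating $F$
at an integer point counts as one operation, the setup takes
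\begin{itemize}
\item[(a)] an expected $O((D\Lambda)^CN^{n/2})$ operations when the
equations are given;
\item[(b)] $O(N^n\log N)$ operations when they are not.
\end{itemize}
All constants depend only on $n$, $\kappa$ and $W$.
\end{theorem}

The Fourier transform exchanges $X_i$ and $Y_i$ up to sign, so it preserves
holonomicity. The continuous case therefore contains the matrix, in the
Fourier basis, of every operator whose Schwartz kernel is a compactly
supported holonomic distribution. For fixed $D$, the cost of
\eqref{eq:sum} exceeds the length of the output only by a factor
$O(\Lambda^d)$.

Our second result concerns FIOs with any number of integration variables.
Let $a$ and $\Psi$ be real functions on $[0,1]^\ell$, let $x$ and $y$ map
$[0,1]^\ell$ to $[-W,W]^d$, and let $\lambda\in\R$. Define an operator $T$
on periodic functions by
\begin{equation}\label{eq:fio}
 \langle Tf,h\rangle=\int_{[0,1]^\ell}a(t)\,e(\lambda\Psi(t))\,
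 f(y(t))\,\overline{h(x(t))}\,dt .
\end{equation}
Its Galerkin matrix $F(j,k)$ is obtained by taking $f(y)=e(k\cdot y)$ and
$h(x)=e(j\cdot x)$. A function is \emph{semialgebraic of complexity
$\delta$} if its graph is a Boolean combination of at most $\delta$
polynomial inequalities of degree at most $\delta$.

\begin{theorem}\label{thm:fio}
For the Galerkin matrix of \eqref{eq:fio}, the sums \eqref{eq:sum} can be
computed to within $\eps\|f\|_1$ at the following costs.
\begin{itemize}
\item[(i)] Let $a,\Psi,x,y$ be semialgebraic of complexity $\delta$, with
$\|a\|_{L^\gamma}\le1$ for some $\gamma>1$. Then the cost is
$O(N^d\Lambda^d)$. The setup uses only the description of the data, takes
$O(N^d\Lambda^C)$ operations, and succeeds with probability at least
$1-\eps$. The constants depend only on $d,\ell,W,\gamma,\delta$.
\item[(ii)] Let the data be real-analytic near $[0,1]^\ell$, and let
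$|\lambda|\le N^\kappa$. Then the cost after setup is $O(N^d\Lambda^C)$.
\item[(iii)] Let the data be $C^\infty$ on $[0,1]^\ell$, with derivatives
available at unit cost, and let $|\lambda|,1/\eps\le N^\kappa$. Then for
every $\eta>0$ the cost including setup is $O(N^{d+\eta})$, with success
probability at least $1-\eps$.
\end{itemize}
In (ii) and (iii) the constants may depend on the data, on $\kappa$ and on
$\eta$.
\end{theorem}

No nondegeneracy, homogeneity or rank condition is imposed on $\Psi$, $x$
or $y$.

\subsection{General strategy}

We cut the array $F$ into blocks of side about $\sqrt N$, as at the middle
level of a butterfly. On each block we expand $F$, multiplied by a Gaussian
window, in plane waves. Up to logarithms, the coefficients live on a
$2n$-dimensional phase-space grid with $\sqrt N$ points on each side.

One equation $P(X,Y)F=0$ makes a coefficient exponentially small unless the
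grid point is close to a zero of $P$ or of one of its derivatives. At the
remaining points, some coordinate occurring in $P$ is determined by the
others, up to a few choices. Both statements are uniform in the
coefficients of $P$.

Definition \ref{def} supplies an equation for \emph{every} set of $n+1$
coordinates. We can therefore eliminate coordinates one by one until only
$n$ are free. This leaves about $N^{n/2}$ coefficients out of $N^n$, and it
also tells us where they are. The transform then consists of small FFTs and
one sparse multiplication.

A single block may need many plane waves. The identity matrix is holonomic,
for instance, and its diagonal blocks have full rank. What survives of the
low-rank property of \cite{CDY} is a bound on average: for fixed $D$, our
blocks have mean separation rank $O(\Lambda^{2d})$.

\subsection{Applications}

Taking $t=(x,y,p)$ in \eqref{eq:fio}, with $p$ the polar frequency
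variable, gives the operators of \cite{CDY} in Galerkin form. Theorem
\ref{thm:fio} also covers phases with arbitrary caustics, and canonical
relations which fold, blow down or are not manifolds at all. Such
degeneracies arise in seismic and radar imaging. Taking $\Psi=0$ and
$\ell<2d$ gives Radon transforms over semialgebraic or smooth families of
submanifolds, with no condition on their curvature or incidence geometry.

Part (i) allows oscillations and singularities to interact. Consider the
kernel $e(\lambda R)/R$ between two bi-Lipschitz semialgebraic surface
patches in $\R^3$, where $R$ is the distance. Set it to zero whenever a
semialgebraic obstacle blocks the segment between the two points.
Visibility is a semialgebraic condition, and $1/R\in L^\gamma$ for
$\gamma<2$. The Galerkin matrix is thus applied in $O(N^2\Lambda^2)$
operations, uniformly in $\lambda$.

Theorem \ref{thm:main} does not require a phase. It applies to kernels
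built from special functions (Section \ref{sec:hol}), and to the Taylor
coefficients of any algebraic or $D$-finite series in $2d$ variables,
provided they grow polynomially. For bilinear operators in $d$ dimensions
it gives the exponent $3d/2$.

\subsection{Related work}

The butterfly scheme is due to Michielssen and Boag \cite{MB}. It was
adapted to special function transforms in \cite{OWR} and to FIOs in
\cite{CDY}, where the bound for $d=2$ is
$O(N^2\log N\log^6(1/\eps)+N^2\log^8(1/\eps))$. A full error analysis for
analytic kernels, and for kernels singular on the diagonal, is given in
\cite{BBM}. Recent developments such as \cite{Kiel,Pers} also rely on
complementary low-rank structure. Among singular geometries, Ying and Fomel
\cite{YF} treat frequency cutoffs of the form $|k|\le c(x)$, and de Hoop,
Uhlmann, Vasy and Wendt \cite{HUVW} treat caustics for operators associated
with canonical transformations.

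Wave packet sparsity of FIOs is well established; see \cite{CD}. The
closest result to our Section \ref{sec:sparse} is that of Cordero, Nicola
and Rodino \cite{CNR}. For an analytic nondegenerate phase, they show that
the Gabor matrix decays exponentially away from the canonical graph.
Terekhov \cite{Ter} uses windowed FFTs to compress special function
matrices. Dividing by the window is borrowed from the nonuniform FFT
\cite{DR}.

On the algebraic side, De Sa et al.\ \cite{DeSa} give exact near-linear
algorithms for matrices whose rows obey a short recurrence in one index.
Holonomic distributions are classically known to have wave front sets
inside Lagrangian varieties (see \cite{AD} for a discussion), and Theorem
\ref{thm:sparse} is a quantitative counterpart at finite frequency. Section
\ref{sec:hol} adapts standard arguments of Bernstein \cite{Bern},
Zeilberger \cite{Zeil} and Wegschaider \cite{Weg}. We know of no earlier
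work deriving a fast transform from holonomicity alone.

\subsection{Contents}

Section \ref{sec:hol} constructs holonomic kernels. Section
\ref{sec:sparse} proves the sparsity estimate. Section \ref{sec:algo}
describes the algorithm and proves Theorem \ref{thm:main}. Section
\ref{sec:fio} proves Theorem \ref{thm:fio}, and Section \ref{sec:concl}
discusses limitations and open questions.

\section{Holonomic Kernels}\label{sec:hol}

We need two constructions, with degree bounds that do not depend on any
coefficient. Constants in this section depend only on the dimensions unless
stated otherwise.

\begin{lemma}\label{lem:pfaff}
Let $q\ne0$ be a real polynomial on $\R^m$. Let $\vec G$ be a smooth map
from $\{q\ne0\}$ to $\C^\mu$ with $q\,\p_j\vec G=A_j\vec G$, where $q$ and
the matrices $A_j$ are polynomials of degree at most $\delta$, and
$\delta\ge1$. Suppose that the first component $G$ of $\vec G$ is locally
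integrable on $\R^m$, and that $q^M\vec G$ is too for some $M\ge0$. Then
$G$ is holonomic of degree $O(\mu\delta^m)$. For bounded $\mu$ and
$\delta$, its equations can be found in $O(1)$ operations.
\end{lemma}

\begin{proof}
For a row vector $w$ of polynomials in $(s,x)$, put
$[w]_k=|q|^sq^{-k}w\vec G$. On $\{q\ne0\}$ we have $[w]_k=[qw]_{k+1}$ and
\[
 x_j[w]_k=[x_jqw]_{k+1},\qquad
 \p_j[w]_k=[q\p_jw+(s-k)(\p_jq)w+wA_j]_{k+1}.
\]
If $\operatorname{Re}s>M+k+1$, these identities hold between distributions
on $\R^m$. To see this, multiply by $\omega(q/h)$, where $\omega$ is smooth,
vanishes near $0$ and equals $1$ outside $[-1,1]$. The term in which
$\omega$ is differentiated is $O(h^{\operatorname{Re}s-M-k-1})$ in
$L^1_{\rm loc}$, so it disappears as $h\to0$.

Thus, for large $\operatorname{Re}s$, each monomial $X^\alpha Y^\beta$ of
degree at most $D$ sends $|q|^sG$ to some $[w]_D$ with
$\deg_xw\le D(\delta+1)$. These $w$ lie in a space of dimension at most
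$C\mu(D\delta)^m$ over $\C(s)$. Any $m+1$ variables have at least
$D^{m+1}/(m+1)!$ monomials of degree at most $D$. For some
$D=O(\mu\delta^m)$, linear algebra therefore gives a nonzero $P_s$ in those
variables, polynomial in $s$, with $P_s(X,Y)(|q|^sG)=0$. Dividing by a
power of $s$, we may assume $P_0\ne0$. The identity extends analytically to
$\operatorname{Re}s>0$. Letting $s\downarrow0$ gives $P_0(X,Y)G=0$ by
dominated convergence.
\end{proof}

\begin{lemma}\label{lem:int}
Let $G(x,t)$ be holonomic of degree $D$ on $\R^n\times\R^\ell$, and vanish
for $t$ outside a compact set. Then $F(x)=\int G(x,t)\,dt$ is holonomic of
degree $D$, and its equations can be read off from those of $G$.
\end{lemma}

\begin{proof}
Given $n+1$ of the operators acting on $x$, adjoin the $\ell$ derivatives
in $t$. The corresponding equation of $G$ has the form
$\sum_\beta\p_t^\beta P_\beta G=0$, where each $P_\beta$ involves only the
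given operators. Choose $\beta$ of least length with $P_\beta\ne0$,
multiply by $t^\beta$, and integrate in $t$. All the other terms vanish
after integration by parts, leaving $\pm\beta!\,P_\beta F=0$.
\end{proof}

In Lemma \ref{lem:pfaff}, $\vec G$ may be set to zero on some components of
$\{q\ne0\}$. Sharp semialgebraic cutoffs are therefore allowed. The lemma
applies to Airy, Bessel and hypergeometric functions of algebraic
arguments, and to their products, whenever the integrability hypotheses
hold. We spell out the case needed later.

\begin{lemma}\label{lem:semi}
Let $y=(y_1,\dots,y_k)$ be real semialgebraic functions of complexity
$\delta$ on $\R^\ell$, with $y_1$ integrable. Let $\Phi$ be a complex
polynomial of degree at most $2$ with $\operatorname{Re}\Phi\le0$ on
$\R^n\times\R^k$, where $n\ge0$. Then $y_1(t)\exp\Phi(x,y(t))$ is holonomic
on $\R^{n+\ell}$. Its degree, and the cost of finding its equations, are
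bounded in terms of $n,\ell,k,\delta$.
\end{lemma}

\begin{proof}
Cylindrical algebraic decomposition \cite{BPR} gives, at bounded cost, real
polynomials $q(t)\ne0$ and $R_i(t,y_i)$ of bounded degree with the
following properties. Each $R_i$ has positive degree in $y_i$, and the
resultant of $R_i$ and $\p_{y_i}R_i$ divides $q$. On $\{q\ne0\}$, the
function $y_i$ is continuous and $R_i(t,y_i(t))=0$.

The leading coefficient of $R_i$ then divides $q$, so $qy_i$ is bounded on
bounded sets. By implicit differentiation, $y_i$ is smooth on $\{q\ne0\}$,
and its first derivatives are polynomials in $t$, $y_i$ and $1/q$. High
powers of $y_i$ can be reduced using $R_i$. Hence the vector with
components $y^\beta\exp\Phi$, $0\le\beta_i\le\deg_{y_i}R_i$, satisfies the
hypotheses of Lemma \ref{lem:pfaff}, with a bounded power of $q$ in place
of $q$.
\end{proof}

\section{Sparse Approximations}\label{sec:sparse}

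In this section and the next, $F$ is as in Theorem \ref{thm:main}. Dividing
$F$ and $\eps$ by $N^\kappa$ changes $\Lambda$ by a bounded factor, so we
assume
\begin{equation}\label{eq:growth}
 |F(x)|\le(1+|x|/N)^\kappa .
\end{equation}
We also assume $D\Lambda\le c_0N$ for a small constant $c_0$. Otherwise
$N^n\le C(DN\Lambda)^{n/2}$, and direct summation proves the theorem. The
assumption forces $N$ to be large, so fixed constants can be absorbed into
factors $N\le e^\Lambda$.

Put $b=\lceil\sqrt{N\Lambda}\rceil$ and $\B=b\Z^n\cap[-N-b,N+b]^n$. The
blocks $B_v=v+[-b/2,b/2)^n$, $v\in\B$, are disjoint and cover $\Omega^n$.
By Bertrand's postulate there are distinct primes $L_1,\dots,L_n$ in
$[2b,2^{n+1}b]$. Let
\[
 Q=L_1\cdots L_n\le N^n,\qquad
 \Theta=\prod_i(L_i^{-1}\Z/\Z),\qquad g(x)=e^{-\pi|x|^2/N}.
\]
Our expansion coefficients are
\begin{equation}\label{eq:c}
 c(v,\theta)=Q^{-1}\sum_{j\in\Z^n}F(j)\,g(j-v)\,e(-\theta\cdot j),
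 \qquad v\in\B,\ \theta\in\Theta .
\end{equation}

\subsection{The sparsity property}

\begin{theorem}\label{thm:sparse}
Fix $K\ge1$, and let all constants, including $c_0$, depend on $K$. There
is a set $S\subset\B\times\Theta$ with
\[
 |S|\le CD^{n(n+4)}(N\Lambda)^{n/2}
\]
such that $|c(v,\theta)|\le e^{-K\Lambda}$ outside $S$. It can be listed
from the equations of $F$ in $O(D^C(N\Lambda)^{n/2}\log N)$ operations.
\end{theorem}

The proof uses a decay estimate and a counting argument. For $\xi\in\R^n$
let
\[
 A(v,\xi)=\int F(x)\,g(x-v)\,e(-\xi\cdot x)\,dx ,
\]
where the integral means a sum over $\Z^n$ in the discrete case. Attach to
$(v,\xi)$ the point $z=z(v,\xi)\in\C^{2n}$ given by
\[
 z_i=v_i/\sqrt N,\qquad
 z_{n+i}=\begin{cases}\sqrt N\,\xi_i&\text{in the continuous case},\\
 \sqrt N\,e(\xi_i)&\text{in the discrete case}.\end{cases}
\]
Rescale each equation to $p_J(z',z'')=P_J(\sqrt Nz',z''/\sqrt N)$. Given
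$\rho>0$, say that $z$ is \emph{exceptional for $p$ in direction $\nu$} if
\begin{equation}\label{eq:exc}
 \rho\,|\p_\nu\p^\alpha p(z)|>|\p^\alpha p(z)|
 \quad\text{for some multi-index }\alpha .
\end{equation}
This can happen only if $p$ involves the variable $z_\nu$.

\begin{lemma}\label{lem:decay}
Let $r\ge1$ be an integer with $rD\le N/4$, and let $\rho=C_1\sqrt{rD}$
for a suitable constant $C_1$. Suppose that $v\in\B$ and that, for some
$J$, the point $z(v,\xi)$ is not exceptional for $p_J$ in any direction.
Then $|A(v,\xi)|\le CN^{n/2}e^{-r}$.
\end{lemma}

\begin{proof}
Write $p=p_J$. The hypothesis gives
$|\p^\alpha p(z)|\le\rho^{-|\alpha|}|p(z)|$ for all $\alpha$. Since $p$ is
a nonzero polynomial, $p(z)\ne0$.

Put $F^\flat(x)=F(x+v)e(-\xi\cdot x)$, so that
$|A(v,\xi)|=|\int F^\flat g|$. Let $Z_i=X_i/\sqrt N$. Let
$Z_{n+i}=\sqrt NY_i$ in the continuous case and
$Z_{n+i}=\sqrt Ne(\xi_i)(Y_i-1)$ in the discrete case. The equation
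$P_J(X,Y)F=0$ becomes $p(z+Z)F^\flat=0$, with the multiplications still on
the left. By Taylor's formula,
\begin{equation}\label{eq:E}
 F^\flat=EF^\flat=E^rF^\flat,\qquad
 E=-\sum_{\alpha\ne0}\frac{\p^\alpha p(z)}{\alpha!\,p(z)}Z^\alpha .
\end{equation}
We claim that any product $\Pi$ of $m$ of the transposed operators
$Z_\nu^{t}$, with $1\le m\le N/4$, satisfies
\begin{equation}\label{eq:word}
 |\Pi g(x)|\le(C_2\sqrt m)^m\,e^{-\pi|x|^2/(2N)},\qquad x\in\R^n .
\end{equation}
Use the variable $y=x/\sqrt N$. Up to a scalar of modulus at most one, each
factor of $\Pi$ is $y_i$, $\p_{y_i}$ or $(T_\tau-1)/\tau$, where $T_\zeta$
translates $y_i$ by $\zeta$ and $\tau=-N^{-1/2}$. On entire functions,
Cauchy's formula on the circle $|\zeta|=m^{-1/2}\ge2|\tau|$ gives
\[
 y_i=\frac1{2\pi\ii}\oint\frac{e^{\zeta y_i}}{\zeta^2}\,d\zeta,\qquad
 \frac{T_\tau-1}{\tau}
 =\frac1{2\pi\ii}\oint\frac{T_\zeta}{\zeta(\zeta-\tau)}\,d\zeta .
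\]
The second formula with $\tau=0$ gives $\p_{y_i}$. Each of these integrals
is against a measure of mass at most $2\sqrt m$. So $\Pi g$ is an integral,
of total mass at most $(2\sqrt m)^m$, of functions
\[
 \exp\bigl(s+\beta\cdot y-\pi(y+\beta')\cdot(y+\beta')\bigr),\qquad
 |s|\le m,\quad |\beta|,|\beta'|\le\sqrt m ,
\]
with complex $s,\beta,\beta'$. For real $y$, each has modulus at most
$e^{Cm-\pi|y|^2/2}$. This proves \eqref{eq:word}.

Now expand $E^r$ in \eqref{eq:E} and move the operators onto $g$. Each
product has length at most $rD$. By \eqref{eq:growth} and \eqref{eq:word},
\[
 |A(v,\xi)|\le CN^{n/2}
 \Bigl(\sum_{\alpha\ne0}\frac{(C_2\sqrt{rD}/\rho)^{|\alpha|}}{\alpha!}\Bigr)^r
 =CN^{n/2}\bigl(e^{2nC_2/C_1}-1\bigr)^r .
\]
Take $C_1=8nC_2$, and note that $e^{1/4}-1<1/e$.
\end{proof}

From now on let $r=\lceil(K+n+1)\Lambda\rceil$, with $\rho$ as in the
lemma. Let $\Xi=\Theta$ in the discrete case, and
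$\Xi=(\prod_iL_i^{-1}\Z)\cap[-W-2,W+2]^n$ in the continuous case.

\begin{lemma}\label{lem:count}
Consider the pairs $(v,\xi)\in\B\times\Xi$ such that, for every $J$, the
point $z(v,\xi)$ is exceptional for $p_J$ in some direction. They lie in a
set $S'$ of size at most $CD^{n(n+4)}(N\Lambda)^{n/2}$, which can be listed
in $O(D^C(N\Lambda)^{n/2}\log N)$ operations.
\end{lemma}

\begin{proof}
The points $z(v,\xi)$ form a product grid. Put $M_\nu=\sqrt{N/\Lambda}$ for
$\nu\le n$ and $M_\nu=\sqrt{N\Lambda}$ for $\nu>n$, so that
$\prod_\nu M_\nu=N^n$. The coordinate $z_\nu$ takes at most $CM_\nu$ values.
They are equally spaced along a line or a circle in $\C$, with spacing at
least $\sqrt N/(CM_\nu)$.

Fix $J$, an index $\nu\in J$, and the coordinates in $J\setminus\{\nu\}$.
For each $\alpha$, regard $\p^\alpha p_J$ as a polynomial $h$ in $z_\nu$.
If $\rho|h'(z_\nu)|>|h(z_\nu)|$, then $h$ is not constant. Writing $h'/h$
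as the sum of $1/(z_\nu-\zeta)$ over the roots $\zeta$ of $h$, we see that
$z_\nu$ is within $D\rho\le CD^{3/2}\sqrt\Lambda$ of a root. A disc of this
radius contains at most $CD^{3/2}M_\nu\sqrt{\Lambda/N}$ grid values; note
that $M_\nu\sqrt{\Lambda/N}\ge1$. There are at most $D$ roots, and at most
$CD^{n+1}$ relevant $\alpha$. Hence at most
\begin{equation}\label{eq:fiber}
 CD^{n+4}M_\nu\sqrt{\Lambda/N}
\end{equation}
values of $z_\nu$ make $z$ exceptional for $p_J$ in direction $\nu$.

Now let $z$ be a point as in the statement, and put
$I_0=\{1,\dots,2n\}$. For $k=1,\dots,n$, let $J_k$ consist of the first
$n+1$ elements of $I_{k-1}$. Choose a direction $\nu_k\in J_k$ in which $z$
is exceptional for $p_{J_k}$, and set $I_k=I_{k-1}\setminus\{\nu_k\}$.
There are at most $(n+1)^n$ possible sequences $(\nu_k)$.

For each sequence, we list candidates by reversing the process. Choose the
$n$ coordinates in $I_n$ freely. Then, for $k=n,\dots,1$, choose
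$z_{\nu_k}$ among the values counted in \eqref{eq:fiber} for $J_k$. This is
possible because $J_k\setminus\{\nu_k\}\subset I_k$ has already been fixed.
The point $z$ appears in one of the lists, and their total length is at
most
\[
 C\bigl(D^{n+4}\sqrt{\Lambda/N}\bigr)^n\prod_\nu M_\nu
 =CD^{n(n+4)}(N\Lambda)^{n/2}.
\]

It remains to find the values counted in \eqref{eq:fiber}. On a line,
$\rho^2|h'|^2>|h|^2$ is a real polynomial inequality of degree at most
$2D$. The same is true on a circle in the parameter $\tan\pi\xi_i$, after
clearing denominators. Sturm's theorem and bisection find its solutions on
the grid in $O(D^C\log N)$ operations, plus one for each solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Let $S$ be the image of $S'$ under reduction of $\xi$ modulo $\Z^n$. In the
discrete case $Qc(v,\theta)=A(v,\theta)$, and the two lemmas give the
result.

In the continuous case $F(x)g(x-v)$ is a Schwartz function, and Poisson
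summation gives
\begin{equation}\label{eq:poisson}
 Qc(v,\theta)=\sum_{\xi\in\theta+\Z^n}A(v,\xi).
\end{equation}
If $(v,\theta)\notin S$, Lemma \ref{lem:decay} bounds the $O(1)$ terms with
$\xi\in\Xi$. For the other terms, fix a smooth $\psi$ equal to $1$ near
$[-W,W]^n$ and supported in $[-W-1,W+1]^n$. The Fourier transform of the
test function $g(x-v)e(-\xi\cdot x)$ is
\[
 N^{n/2}\,e(-v\cdot(\omega+\xi))\,e^{-\pi N|\omega+\xi|^2}.
\]
Multiplying it by $\psi(\omega)$ does not change the pairing with $F$. When
$|\xi|_\infty>W+2$, the product and its derivatives of bounded order are at
most $CN^Ce^{-N(|\xi|_\infty-W-1)^2}$. By \eqref{eq:growth}, a bound of the
same form holds for $A(v,\xi)$. For every $(v,\theta)$, the terms of
\eqref{eq:poisson} with $\xi\notin\Xi$ therefore total at most
$CN^Ce^{-N}\le e^{-(K+1)\Lambda}$.
\end{proof}

\subsection{Plane waves give accurate approximations}

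Write $mL=(m_1L_1,\dots,m_nL_n)$. Fourier inversion in \eqref{eq:c} gives
\begin{equation}\label{eq:per}
 \sum_{\theta\in\Theta}c(v,\theta)e(\theta\cdot j)
 =\sum_{m\in\Z^n}F(j+mL)\,g(j+mL-v),\qquad j\in\Z^n .
\end{equation}

\begin{lemma}\label{lem:rec}
Let $K_0=5n+3$, and suppose that $|\tilde c-c|\le e^{-K_0\Lambda}$ on
$\B\times\Theta$. Then
\begin{equation}\label{eq:rec}
 \Bigl|F(j)-\frac1{g(j-v)}\sum_{\theta\in\Theta}\tilde c(v,\theta)
 e(\theta\cdot j)\Bigr|\le\eps,\qquad v\in\B,\ j\in B_v\cap\Z^n .
\end{equation}
\end{lemma}

\begin{proof}
Since $|j_i-v_i|\le b/2$ and $L_i\ge2b$,
\[
 \frac{g(j+mL-v)}{g(j-v)}
 \le\exp\Bigl(-\frac\pi N\sum_iL_i(L_i-b)m_i^2\Bigr)
 \le e^{-2\pi\Lambda|m|^2}.
\]
Also $1/g(j-v)\le e^{\pi n\Lambda}$. By \eqref{eq:growth} and
\eqref{eq:per}, the error is at most
$Ce^{-2\pi\Lambda}+Qe^{(\pi n-K_0)\Lambda}\le\eps$.
\end{proof}

\section{Algorithm Description}\label{sec:algo}

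We now prove Theorem \ref{thm:main}. Apply Theorem \ref{thm:sparse} with
$K=K_0+n+2$, and put $\tau=e^{-K\Lambda}$. Split $v$ and $\theta$ into
groups $v_i,\theta_i$ of $d_i$ coordinates, $0\le i\le m$. Let
\[
 \phi_{v_i,\theta_i}(j_i)=e(\theta_i\cdot j_i)\,e^{\pi|j_i-v_i|^2/N}
\]
on the block centered at $v_i$, and let it be zero elsewhere. The
approximation in \eqref{eq:rec} is then
$\sum_{v,\theta}\tilde c(v,\theta)\prod_i\phi_{v_i,\theta_i}(j_i)$. The
algorithm evaluates \eqref{eq:multi} with this array in place of $F$.

\begin{enumerate}
\item \emph{Setup.} Find $\tilde c$, supported in $S$, with
$|\tilde c-c|\le e^{-K_0\Lambda}$.

\item \emph{Analysis.} For $1\le i\le m$, compute all the numbers
\[
 \tilde f_i(v_i,\theta_i)=\sum_{j_i}\phi_{v_i,\theta_i}(j_i)f_i(j_i).
\]
This takes one weighted, zero-padded FFT per block.

\item \emph{Interaction.} Start from $\tilde u=0$. For each $(v,\theta)$ in
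the support of $\tilde c$, add
$\tilde c(v,\theta)\prod_{i\ge1}\tilde f_i(v_i,\theta_i)$ to
$\tilde u(v_0,\theta_0)$.

\item \emph{Synthesis.} Return
$\sum_{v_0,\theta_0}\tilde u(v_0,\theta_0)\phi_{v_0,\theta_0}(j_0)$, using
one FFT per block.
\end{enumerate}

FFTs of prime length have the usual cost \cite{Blue}. Steps 2 and 4
therefore take $O(\sum_iN^{d_i}\log N)$ operations, and Step 3 takes
$O(|S|)$. Lemma \ref{lem:rec} gives the stated accuracy.

It remains to carry out Step 1. The right side of \eqref{eq:per} can be
evaluated to within $\tau$ from $O(1)$ entries of $F$, by keeping the terms
with $|j+mL-v|\le Cb$.

\paragraph{Setup without the equations.} For each $v$, evaluate
\eqref{eq:per} over a full period and take an FFT. This gives every
$c(v,\theta)$ to within $\tau$, in $O(N^n\log N)$ operations in all. Keep
the computed values whose modulus exceeds $2\tau$. They are indexed by a
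subset of $S$, and each discarded coefficient is at most $3\tau$. This
proves (b).

\paragraph{Setup with the equations.} List $S$ by Theorem
\ref{thm:sparse}. We recover the coefficients by the hashing technique of
sparse Fourier transforms \cite{HIKP}, which is simple here because the
support is known. Fix $v$, and suppose that
$S_v=\{\theta:(v,\theta)\in S\}$ has $k\ge1$ elements. Choose
$\sigma_i\in\{1,\dots,L_i-1\}$ independently and uniformly, for
$1\le i\le n$. Evaluating \eqref{eq:per} at $j=t\sigma$ gives
\[
 H(t)=\sum_{\theta\in S_v}c(v,\theta)\,e(t\,\sigma\cdot\theta),\qquad t\in\Z,
\]
with error at most $2Q\tau$.

For $\theta\ne\theta'$, the number $\sigma\cdot(\theta-\theta')$ modulo $1$
is uniform among the reduced fractions with denominator $Q'$. Here $Q'$ is
the product of those $L_i$ for which the $i$th coordinates differ. There
are at least $2^{-n}Q'$ such fractions, and at most $2\Delta Q'$ lie within
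$\Delta$ of zero. Take $\Delta=2^{-n-2}/k$. Call $\theta\in S_v$
\emph{isolated} if $\sigma\cdot\theta$ is more than $\Delta$ away, modulo
$1$, from $\sigma\cdot\theta'$ for every other $\theta'\in S_v$. Each
$\theta$ is isolated with probability at least $1/2$, and sorting reveals
which ones are.

Let $M=\lceil3/\Delta\rceil$, let $\mu$ be the $r$-fold convolution of the
uniform probability on $\{0,\dots,M-1\}$, and put
$\check\mu(\omega)=\sum_t\mu(t)e(\omega t)$. Then
$|\check\mu(\omega)|\le e^{-r}$ if
$\operatorname{dist}(\omega,\Z)\ge\Delta/2$, while
$|\check\mu(\omega)|\ge1/2$ if $|\omega|\le1/(32rM)$. We compute $\mu$ by
FFT. One more FFT, of length $16rM$, evaluates
\[
 \sum_t\mu(t)H(t)e(-\omega t)
 =\sum_{\theta\in S_v}c(v,\theta)\,\check\mu(\sigma\cdot\theta-\omega)
\]
at all multiples $\omega$ of $1/(16rM)$. For an isolated $\theta$, take the
$\omega$ nearest to $\sigma\cdot\theta$ and divide by
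$\check\mu(\sigma\cdot\theta-\omega)$. Since $|c|\le C$, this gives
$c(v,\theta)$ with error at most $C(Q\tau+ke^{-r})\le e^{-K_0\Lambda}$.

Repeat until every $\theta\in S_v$ has been isolated. The expected number
of rounds is $O(\log 2k)$, and each costs $O(k\Lambda^2)$. Summing over $v$
proves (a). Only the running time is random. \qed

\section{Fourier Integral Operators}\label{sec:fio}

The entries of the Galerkin matrix are themselves oscillatory integrals, so
the setup in Theorem \ref{thm:fio} needs a quadrature rule. The following
auxiliary lemma provides one. As in Levin's method \cite{Lev}, it exploits
a differential equation for the integrand. The decay estimate in its proof
is the classical one of \cite[Section 8.6]{Hor}.

\begin{lemma}\label{lem:quad}
Let $G(t)=y_1(t)\exp\Phi(y(t))$ be as in Lemma \ref{lem:semi} with $n=0$,
where $|y_1|\le1$ and $y_1=0$ outside $[0,1]^\ell$. For every integer
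$r\ge2$, a randomized algorithm computes $\int G$ with expected error
$O(r^Ce^{-r})$ in $O(r^C)$ operations. The constants depend only on
$\ell,k,\delta$.
\end{lemma}

\begin{proof}
Let $G_1(x)$ be the integral of $G$ over all variables but the first. Then
$|G_1|\le1$. Lemmas \ref{lem:semi} and \ref{lem:int} give, in $O(1)$
operations, a nontrivial distributional equation
\begin{equation}\label{eq:ode}
 \sum_{j\le D}p_j(x)\,\p^jG_1=0,\qquad \deg p_j\le D=O(1).
\end{equation}
We construct, in $O(r^C)$ operations, a random rule for $\int G_1$ with
$O(r^C)$ nodes, weights $O(r)$ and expected error $O(r^Ce^{-r})$. Each value
of $G_1$ is an integral of the same kind in $\ell-1$ variables, so the
lemma follows by induction on $\ell$.

\emph{Localization.} Let $\chi$ be the cardinal B-spline of order
$q=rD+2$. It is supported in $[0,q]$, belongs to $C^{q-2}$, and satisfies
$|\chi^{(j)}|\le2^j$ for $j\le q-2$. Its integer translates sum to one, and
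$\chi(x)=2^{1-q}\sum_i\binom qi\chi(2x-i)$.

Call an interval of length $h$ and center $x_0$ \emph{admissible} if
\[
 \sum_{i\ge1}|p_j^{(i)}(x_0)|\,h^i/i!\le|p_j(x_0)|/2\quad\text{for all }j .
\]
This holds unless $x_0$ is within $3Dh$ of a root of a nonzero $p_j$. Start
with the translates of $\chi$ that meet $[0,1]$. Keep those with admissible
support, refine the others, merge equal terms, and repeat. All coefficients
stay in $[0,1]$, and only $O(q)$ translates per level are inadmissible.
After $2r$ levels, discard the inadmissible ones, with error $O(q4^{-r})$.
There remain $O(r^C)$ integrals of $G_1$ against splines with admissible
support.

\emph{Spectrum of one piece.} Rescale such a support to $[-1/2,1/2]$,
keeping the same notation. Then $|\chi^{(j)}|\le(2q)^j$, and
$|p_j(z)-p_j(0)|\le|p_j(0)|/2$ on the complex unit disc. Regard $H=G_1\chi$
as a function of period one.

Call an integer $\xi\ne0$ \emph{active} if $|\xi|\le C_3r^2$, or if two of
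the nonzero numbers $m_j=|p_j(0)|\,|2\pi\xi|^j$ are within a factor $8D$ of
each other. The active integers lie in $O(1)$ explicit bands
$\alpha\le|\xi|\le\beta$, with $\alpha\ge1$ and $\beta/\alpha=O(r^2)$.

For any other $\xi\ne0$, the function $s=\sum_j(2\pi\ii\xi)^jp_j$ has
modulus at least $\frac14\max_jm_j$ on the unit disc. Test \eqref{eq:ode}
against $e(-\xi x)w/s$, where $w\in C^D$ is supported in $[-1/2,1/2]$. This
gives
\[
 \int G_1\,e(-\xi x)\,w=\int G_1\,e(-\xi x)\,Rw,\qquad
 Rw=\sum_{j=1}^D\xi^{-j}\p^j(a_jw),
\]
where the $a_j$ are holomorphic and $O(1)$ on the unit disc. Iterate $r$
times, starting from $w=\chi$. By Cauchy's estimates,
$|a_j^{(i)}|\le C(2q)^i$ on $[-1/2,1/2]$ for $i\le rD$. The function
$R^r\chi$ is a sum of $D^r$ terms. By Leibniz's rule, a term with $m$
derivatives, $r\le m\le rD$, is at most $C^r(2q(r+1)/|\xi|)^m$. If $C_3$ is
large, it follows that $|\hat H(\xi)|\le(Cr^2/|\xi|)^r$, and that the sum
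of $|\hat H(\xi)|^2$ over these $\xi$ is $O(r^2e^{-2r})$.

\emph{Filtering.} For each band put $M=\lceil3\beta/\alpha\rceil$, and take
the uniform probability on $\{i/(2\beta):0\le i<M\}$. On the band, its
Fourier transform has modulus at most $\beta/(M|\xi|)\le1/3$. Its $r$-fold
convolution has at most $rM$ atoms. Convolve these measures over all bands.
The result is a probability $\mu$ with $O(r^C)$ atoms and
$|\hat\mu(\xi)|\le e^{-r}$ at every active $\xi$.

For $x$ uniform in $[0,1]$, the sum $\sum_t\mu(t)H(x+t)$ has mean $\int H$.
By Parseval's identity its variance is
\[
 \sum_{\xi\ne0}|\hat\mu(\xi)|^2|\hat H(\xi)|^2=O(r^2e^{-2r}).
\]
Adding these rules over all the splines completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fio}]
Put $n=2d$ and $\varphi(t)=(x(t),-y(t))$. The Galerkin matrix is the
restriction to $\Z^n$ of
\[
 F(w)=\int_{[0,1]^\ell}a(t)\,e\bigl(\lambda\Psi(t)-w\cdot\varphi(t)\bigr)\,dt .
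\]
This function is bounded by $\|a\|_1$, and $\hat F$ is supported in
$[-W,W]^n$.

(i) Set $a$ to zero where $|a|>M=(2/\eps)^{1/(\gamma-1)}$. This changes
each entry by at most $M^{1-\gamma}=\eps/2$ and keeps the complexity
bounded. Extend the data by zero outside the cube. By Lemmas
\ref{lem:semi} and \ref{lem:int}, $F$ is holonomic of bounded degree, and
its equations are found in $O(1)$ operations. Theorem \ref{thm:main}, with
tolerance $\eps/2$, gives the cost $O(N^d\Lambda^d)$.

For the setup, list $S$ by Theorem \ref{thm:sparse}. By \eqref{eq:poisson}
and the tail bound that follows it, each required coefficient is determined
to sufficient accuracy by $O(1)$ of the integrals
\[
 A(v,\xi)=N^{n/2}\int a\,
 e\bigl(\lambda\Psi-v\cdot(\varphi+\xi)\bigr)\,
 e^{-\pi N|\varphi+\xi|^2}\,dt .
\]
After division by $MN^{n/2}$, these are of the form treated in Lemma
\ref{lem:quad}. Apply it with $r$ a large constant multiple of $\Lambda$.
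By Markov's inequality and a union bound, all coefficients have the
accuracy required in Lemma \ref{lem:rec} with probability at least
$1-\eps$. The cost is $O(N^d\Lambda^C)$. If $D\Lambda>c_0N$, we use the
same lemma to compute the entries directly, within the same bound.

(ii) Approximate $a,\Psi,\varphi$ on the cube by real polynomials of degree
$O(\Lambda)$, accurately enough that the entries on $\Omega^n$ change by at
most $\eps/2$. We may assume that the new $\varphi$ takes values in
$[-W-1,W+1]^n$. Apply Lemma \ref{lem:pfaff} in the variables $(w,t)$, with
$q=\prod_it_i(1-t_i)$ and
$\vec G=(a,1)\,e(\lambda\Psi-w\cdot\varphi)$ on the cube, extended by zero.
With Lemma \ref{lem:int}, it shows that the new $F$ is holonomic of degree
$O(\Lambda^{n+\ell})$. Theorem \ref{thm:main} applies.

(iii) Divide $[0,1]^\ell$ into $m\asymp N^{\eta/2}$ equal cubes. On each,
replace the data by their Taylor polynomials of a fixed degree. If that
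degree is large enough in terms of $\ell$, $\kappa$ and $\eta$, and the
cubes are small enough, the entries on $\Omega^n$ change by at most
$\eps/2$. Each cube now contributes an operator with semialgebraic data of
bounded complexity and bounded amplitude. Apply (i) to each one with
tolerance $\eps/(2m)$. The total cost is
$O(N^{d+\eta/2}\log^CN)=O(N^{d+\eta})$.
\end{proof}

\section{Conclusions and Discussions}\label{sec:concl}

Under the growth and bandwidth hypotheses of Theorem \ref{thm:main}, a
holonomic array of fixed degree with $N^n$ entries is described by about
$N^{n/2}$ localized plane waves. For square matrices this gives a
near-linear transform. The equations locate the plane waves, so the
singularities of the kernel never have to be classified.

The results are operation counts, and we report no numerical experiments.
The constants in the proofs are large, and we have not analyzed rounding
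errors in the setup. The bandwidth hypothesis also matters. Our theorems
cover the Galerkin matrix of a discontinuous kernel but not its raw point
samples, for which aliasing can spoil the sparsity.

Two questions remain open here. The first is whether the exponent $3d/2$
for bilinear operators can be lowered in general, as it can for
convolution. The second is whether solution operators of wave equations in
domains with edges and corners satisfy approximate versions of Definition
\ref{def} that are accurate enough for the argument of Section
\ref{sec:sparse}.

{\small
\begin{thebibliography}{99}

\bibitem{AD} A. Aizenbud and V. Drinfeld. The wave front set of the Fourier
transform of algebraic measures. \emph{Israel J. Math.} 207, 2015.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real
Algebraic Geometry}. Second edition, Springer, 2006.

\bibitem{Bern} I. N. Bernstein. The analytic continuation of generalized
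functions with respect to a parameter. \emph{Funct. Anal. Appl.} 6, 1972.

\bibitem{Blue} L. Bluestein. A linear filtering approach to the computation
of discrete Fourier transform. \emph{IEEE Trans. Audio Electroacoust.} 18,
1970.

\bibitem{BBM} S. B\"orm, C. B\"orst and J. M. Melenk. An analysis of a
butterfly algorithm. arXiv:1703.01941, 2017.

\bibitem{CD} E. J. Cand\`es and L. Demanet. The curvelet representation of
wave propagators is optimally sparse. \emph{Comm. Pure Appl. Math.} 58,
2005.

\bibitem{CDY} E. J. Cand\`es, L. Demanet and L. Ying. A fast butterfly
algorithm for the computation of Fourier integral operators.
\emph{Multiscale Model. Simul.} 7, 2009. arXiv:0809.0719.

\bibitem{CNR} E. Cordero, F. Nicola and L. Rodino. Exponentially sparse
representations of Fourier integral operators. arXiv:1301.1599, 2013.

\bibitem{HUVW} M. V. de Hoop, G. Uhlmann, A. Vasy and H. Wendt. Multi-scale
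discrete approximations of Fourier integral operators associated with
canonical transformations and caustics. arXiv:1208.5416, 2012.

\bibitem{DeSa} C. De Sa, A. Gu, R. Puttagunta, C. R\'e and A. Rudra. A
two-pronged progress in structured dense matrix vector multiplication.
\emph{SODA}, 2018. arXiv:1611.01569.

\bibitem{DR} A. Dutt and V. Rokhlin. Fast Fourier transforms for
nonequispaced data. \emph{SIAM J. Sci. Comput.} 14, 1993.

\bibitem{HIKP} H. Hassanieh, P. Indyk, D. Katabi and E. Price. Nearly
optimal sparse Fourier transform. \emph{STOC}, 2012.

\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial
Differential Operators I}. Springer, 1983.

\bibitem{Kiel} P. M. Kielstra, T. Shi, H. Luo, J. Qian and Y. Liu. A
linear-complexity tensor butterfly algorithm for compressing
high-dimensional oscillatory integral operators. arXiv:2411.03029, 2024.

\bibitem{Lev} D. Levin. Fast integration of rapidly oscillatory functions.
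\emph{J. Comput. Appl. Math.} 67, 1996.

\bibitem{MB} E. Michielssen and A. Boag. A multilevel matrix decomposition
algorithm for analyzing scattering from large structures. \emph{IEEE Trans.
Antennas Propag.} 44, 1996.

\bibitem{OWR} M. O'Neil, F. Woolfe and V. Rokhlin. An algorithm for the
rapid evaluation of special function transforms. \emph{Appl. Comput.
Harmon. Anal.} 28, 2010.

\bibitem{Pers} D. Persson, P. G. Beckman, T. Chen, D. Halikias and
C. Musco. A recursive butterfly factorization with optimality guarantees.
arXiv:2607.29361, 2026.

\bibitem{Ter} A. V. Terekhov. An extra-components method for evaluating
fast matrix-vector multiplication with special functions.
arXiv:2004.11610, 2020.

\bibitem{Weg} K. Wegschaider. \emph{Computer Generated Proofs of Binomial
Multi-Sum Identities}. Diploma thesis, RISC, Linz, 1997.

\bibitem{YF} L. Ying and S. Fomel. Fast computation of partial Fourier
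transforms. \emph{Multiscale Model. Simul.} 8, 2009.

\bibitem{Zeil} D. Zeilberger. A holonomic systems approach to special
functions identities. \emph{J. Comput. Appl. Math.} 32, 1990.

\end{thebibliography}
}
\end{document}
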